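# A Quantum Version of Huber's Test: Stein Exponents for Robust Hypothesis Testing with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing between two full-rank, finite-dimensional quantum states when an adversary holding their purifications may corrupt a fraction ε of the copies. Abstaining is an error only if the adversary is absent. For memoryless and for fixed weight ingress contamination, we find the largest adversarial error exponents in closed form, for every ε and with strong converses. Up to elementary terms, they are Frenkel's integral for the relative entropy, cut off at Huber's clipping thresholds. For strong contamination the corresponding formula is always achievable, and it is optimal when ε is at most the product of the smallest eigenvalues of the two states. The memoryless result evaluates the regularized relative entropy to a Huber neighbourhood. For generic states this value, when positive, is strictly below the relative entropy to every state in the neighbourhood, so no least favourable state exists.

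Proofs omitted from the main text appear in the Appendices.

## I. Introduction

A laboratory receives $n$ copies of a quantum state, either $\rho_0$ or $\rho_1$. Someone may have tampered with a fraction of them. The laboratory must identify the state if the copies are intact. Otherwise it may abstain, but it must not name the wrong state. Managoli, Sahasranand and Prabhakaran [1] posed this problem for classical samples and solved it under three contamination models. We ask how fast the probability of being deceived can decay when the states do not commute.

Classical robust testing rests on two discoveries of Huber [2], later extended with Strassen [3]: the likelihood ratio should be clipped, and a contamination neighbourhood has a least favourable member. Non-commuting states have no likelihood ratio to clip. Without contamination, their Stein exponent is the relative entropy [4], [5]. For composite alternatives, the general theorems [6]–[9] give a *regularized* relative entropy, which is a limit of optimizations over ever more copies. The limit cannot be dropped in general [6], and a single-copy criterion for when it can is given in [10]. Closest to our setting, [11] shows that $o(n)$ defective copies leave the Stein exponent unchanged, and [12] treats null hypotheses at Wasserstein distance $o(n)$ from an i.i.d. state. Sample complexity with corrupted measurement outcomes is studied in [13]. We know of no earlier closed form for general non-commuting states with a constant fraction of corrupted copies.

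Our formulas use the functions
$$h(\gamma)=\operatorname{tr}(\rho-\gamma\sigma)_+,\qquad \bar h(\gamma)=\operatorname{tr}(\gamma\sigma-\rho)_+=h(\gamma)+\gamma-1 .$$
For $0\le b\le c$ with $c>0$, define, with oriented integrals,
$$D_{b,c}=D_{b,c}(\rho\|\sigma)=\int_b^1\bar h(\gamma)\frac{d\gamma}{\gamma}+\int_1^c h(\gamma)\frac{d\gamma}{\gamma}.$$
Frenkel's theorem [14], in the form of [15] (see also [16]), states that $D_{0,\infty}=D(\rho\|\sigma)$. The table gives the exponent for mistaking contaminated copies of a full-rank $\sigma$ for intact copies of $\rho$.

| Model | Thresholds | Exponent |
|---|---|---|
| Memoryless ingress | $(1-\varepsilon)h(c)=\varepsilon c$ | $D_{0,c}-h(c)-\log(1-\varepsilon)$ |
| Fixed weight ingress | $h(c)=\varepsilon$ | $D_{0,c}-\varepsilon\log c-\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$ |
| Strong | $\bar h(b)=h(c)=\min\{\varepsilon,h(1)\}$ | $D_{b,c}-\varepsilon\log(c/b)$ |

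The first two rows hold for all $\varepsilon\in(0,1)$. The third is achievable for all $\varepsilon$, and we prove it optimal under an explicit condition that holds for small $\varepsilon$. For memoryless ingress we also show that least favourable states generically fail to exist, and we treat contamination under both hypotheses. All results concern the Stein regime. We do not determine the trade-off with prescribed non-adversarial exponents, which [1] does classically.

The proofs rest on one observation. The coefficients of $\det(\rho-\gamma\sigma-x)$ can be estimated by observables that commute with our test statistic and with a family of randomized attacks. On the subspace where these estimates are correct, the statistic acts as a scalar and the attacks rescale $\sigma^{\otimes n}$, up to factors $e^{o(n)}$.

Several ingredients have earlier origins. The statistic is a mixture in the sense of Robbins [17]. Reduction by a commuting collective measurement follows Hayashi [18]. The coefficients are the shift-of-argument invariants of [19], and their estimators are quantum U-statistics [20]. Our commutation lemma was suggested by, and is closely related to, the commutativity of the Bethe algebra of the Gaudin model [21], [22]. We give a short direct proof of it.

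*Notation.* Logarithms are natural, and a scalar also denotes that multiple of the identity. We write $A_\pm$ for the positive and negative parts of a Hermitian $A$, and $A>0$ means that $A$ is positive definite. For $S\subseteq[n]$, $A^S$ is the tensor power of $A$ on the copies in $S$. Let $\mathcal Q=\{Q\in\mathbb C^{d\times d}:0\le Q\le1\}$, with uniform probability measure $dQ$. We will use the identities
$$D_{b,c}=\log b+1-b+\int_b^c h(\gamma)\frac{d\gamma}\gamma\qquad(b>0),\tag{1}$$
$$D(\rho\|\sigma)-D_{b,c}=\int_0^b\bar h(\gamma)\frac{d\gamma}\gamma+\int_c^\infty h(\gamma)\frac{d\gamma}\gamma.\tag{2}$$
Since $0\le\bar h(\gamma)\le\gamma$, we have $0\le D_{0,c}-D_{b,c}\le b$. For $\sigma>0$, the functions $h$ and $\bar h$ are convex and are strictly monotone where positive. Hence the thresholds in the table are unique when $\rho\ne\sigma$.

## II. Problem Statement

Let $\rho_0\ne\rho_1$ be full-rank states on $\mathbb C^d$, and let $0<\varepsilon<1$. Under $\mathcal H_i$ the uncorrupted state is $\rho_i^{\otimes n}$. The adversary holds a system $R$ that purifies it. It gains access to a set $S$ of copies, in a way specified by the model, and applies any channel, depending on $S$, to $R$ and those copies. For diagonal states, measuring $R$ reveals all the samples, so the omniscient adversaries of [1] are included. Let $\mathcal A_n(\sigma)$ be the set of $n$-copy states that the adversary can produce from $\sigma^{\otimes n}$.

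A detector is a measurement $(L_0,L_1,L_\perp)$ on the $n$ copies. Its errors are
$$E_{1\perp|0}(n)=\operatorname{tr}\rho_0^{\otimes n}(1-L_0),\qquad E_{0\perp|1}(n)=\operatorname{tr}\rho_1^{\otimes n}(1-L_1),$$
$$E^{\mathsf{adv}}_{1|0}(n)=\sup_{\Xi\in\mathcal A_n(\rho_0)}\operatorname{tr}\Xi L_1,\qquad E^{\mathsf{adv}}_{0|1}(n)=\sup_{\Xi\in\mathcal A_n(\rho_1)}\operatorname{tr}\Xi L_0 .$$
A positive pair $(\lambda^{\mathsf{adv}}_{1|0},\lambda^{\mathsf{adv}}_{0|1})$ is *achievable* if some sequence of detectors has adversarial errors decaying with at least these exponents, while both non-adversarial errors decay exponentially.

We treat one direction at a time. Let $\rho\neq\sigma$ be states with $\sigma>0$; here $\rho$ may be singular. We call $F=F(\rho\|\sigma)$ *the exponent* of a model if the following two statements hold.

**(A)** For every $\lambda<F$ there are projections $P_n$ such that $\operatorname{tr}\rho^{\otimes n}(1-P_n)$ decays exponentially and $\sup_{\Xi\in\mathcal A_n(\sigma)}\operatorname{tr}\Xi P_n\le e^{-n\lambda}$ for large $n$.

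**(C)** If $0\le L_n\le1$ and $\liminf\operatorname{tr}\rho^{\otimes n}L_n>0$, then $\sup_{\Xi\in\mathcal A_n(\sigma)}\operatorname{tr}\Xi L_n\ge e^{-n(F+o(1))}$.

The tests for the two directions need not commute, but they can be combined at no cost in the adversarial exponents (Appendix D).

**Claim 1.** *If (A) holds in both directions, then every positive pair with $\lambda^{\mathsf{adv}}_{1|0}<F(\rho_1\|\rho_0)$ and $\lambda^{\mathsf{adv}}_{0|1}<F(\rho_0\|\rho_1)$ is achievable.*

By (C), neither bound can be exceeded, even if the non-adversarial errors are only bounded away from one. Thus the exponent determines the achievable set up to its boundary.

## III. Memoryless Ingress Contamination

In this model each copy belongs to $S$ independently with probability $\varepsilon$. Put $\kappa=\varepsilon/(1-\varepsilon)$, and for a state $\tau$ put $\sigma_\tau=(1-\varepsilon)\sigma+\varepsilon\tau$.

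**Theorem 1.** *Let $\sigma>0$, and let $c>0$ solve $h(c)=\kappa c$. The exponent under memoryless ingress is*
$$F^{\mathsf{Ber}}(\rho\|\sigma)=D_{0,c}-\kappa c-\log(1-\varepsilon).$$
*It is unchanged if the adversary is restricted to the outputs $\sigma_\tau^{\otimes n}$.*

*Converse.* For $Z\ge0$ and $0\le C\le\sigma$, write
$$W_k(Z,C)=\sum_{|S|=k}(\sigma-C)^{S^c}\otimes Z^S .$$
The next claim, proved in Appendix C, supplies the attacks for all three models.

**Claim 2.** *Let $0\le b<c$ and $r=h(c)>0$. If $b>0$, assume $\rho>b(\sigma-\lambda_{\min}(\sigma))$. Let $L_n$ be as in (C). Then there are integers $k_n$, states $\tau_n$ and matrices $0\le C_n\le\sigma$ such that $k_n/n\to r$, $b\operatorname{tr}C_n\to\bar h(b)$, and*
$$\limsup_{n\to\infty}-\frac1n\log\operatorname{tr}L_nW_{k_n}(\tau_n,C_n)\le D_{b,c}+\bar h(b)+r\log\frac rc-r .\tag{3}$$
*If $b=0$, one may take $C_n=0$.*

Take $b=0$, and let the adversary replace every available copy by $\tau_n$. Its output satisfies
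$$\sigma_{\tau_n}^{\otimes n}\ge\varepsilon^{k_n}(1-\varepsilon)^{n-k_n}W_{k_n}(\tau_n,0).$$
The error exponent is therefore at most
$$D_{0,c}+r\log\frac rc-r-r\log\varepsilon-(1-r)\log(1-\varepsilon).$$
Since $r=\kappa c$, this equals $F^{\mathsf{Ber}}$.

*Achievability.* For $0<b\le c$, our substitute for the clipped likelihood ratio is
$$M_m=\int_{\mathcal Q}G^{\otimes m}\,e^{m(1-\operatorname{tr}\sigma G)}\,dQ,\qquad G=b+(c-b)Q.\tag{4}$$
It averages over all candidate ratios $G$ with spectrum in $[b,c]$. The following is proved in Appendix B.

**Claim 3.** *As $m\to\infty$, $\frac1m\operatorname{tr}\rho^{\otimes m}\log M_m\to D_{b,c}(\rho\|\sigma)$, uniformly over states $\rho$.*

Fix $\delta>0$, and choose $m$ for which this normalized mean is at least $D_{b,c}-\delta$. Let
$$O_n=M_m^{\otimes\lfloor n/m\rfloor}\otimes M_{n\bmod m},$$
and let $P_n$ project onto the eigenvalues of $O_n$ that are at least $e^{n(D_{b,c}-2\delta)}$. Under $\rho^{\otimes n}$, the observable $\log O_n$ is a sum of independent bounded variables. Hoeffding's inequality shows that $\operatorname{tr}\rho^{\otimes n}(1-P_n)$ decays exponentially.

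The operator $O_n$ is an average of products
$$\Gamma=\bigotimes_{i=1}^n e^{1-x_i}G_i,\qquad b\le G_i\le c,\quad x_i=\operatorname{tr}\sigma G_i .$$
By Markov's inequality, every state $\Xi$ satisfies
$$\operatorname{tr}\Xi P_n\le e^{-n(D_{b,c}-2\delta)}\sup_\Gamma\operatorname{tr}\Xi\Gamma.\tag{5}$$
Given $S$, the adversary's output $\Xi_S$ has marginal $\sigma^{S^c}$ outside $S$. Bounding $G_i\le c$ on $S$ gives
$$\operatorname{tr}\Big(\Xi_S\bigotimes_iG_i\Big)\le c^{|S|}\prod_{i\notin S}x_i.\tag{6}$$
Averaging over $S$ and using $y\le e^{y-1}$, we get
$$\operatorname{tr}\Xi\Gamma\le\prod_i(1-\varepsilon)(x_i+\kappa c)e^{1-x_i}\le\big((1-\varepsilon)e^{\kappa c}\big)^n .$$
Substituting in (5) and taking $b$ and $\delta$ small proves (A). ∎

**Remark 1.** By [6, Theorem 1.1], the Stein exponent against a closed convex family of i.i.d. alternatives is the regularized relative entropy to their mixtures. Theorem 1 therefore evaluates this limit:
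$$\lim_{n\to\infty}\frac1n\inf_\mu D\Big(\rho^{\otimes n}\,\Big\|\int\sigma_\tau^{\otimes n}\,d\mu(\tau)\Big)=F^{\mathsf{Ber}}(\rho\|\sigma).$$

The next theorem, proved in Appendix D, shows that this regularization is generically needed.

**Theorem 2.** *In Theorem 1, suppose that $\rho$ and $\sigma$ have no common invariant subspace other than $0$ and $\mathbb C^d$, that $\rho-c\sigma$ is invertible, and that $F^{\mathsf{Ber}}>0$. Then*
$$F^{\mathsf{Ber}}(\rho\|\sigma)<\min_\tau D(\rho\|\sigma_\tau).$$

The first condition holds for generic pairs, and for all non-commuting qubit pairs. The second excludes at most $d$ values of $\varepsilon$.

**Remark 2.** Let $\rho=|\varphi\rangle\langle\varphi|$ be pure. Where $u=h(\gamma)/\gamma$ is positive, it solves $\gamma=\langle\varphi|(\sigma+u)^{-1}|\varphi\rangle$. Hence
$$\kappa c+\int_c^\infty h(\gamma)\frac{d\gamma}\gamma=\int_0^\kappa\langle\varphi|(\sigma+u)^{-1}|\varphi\rangle\,du,$$
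and (2) gives $F^{\mathsf{Ber}}=-\langle\varphi|\log((1-\varepsilon)\sigma+\varepsilon)|\varphi\rangle$. The adversary does as well as if it could use the identity matrix, of trace $d$, in place of $\tau$.

A footnote in [1] proposes requiring a correct decision up to a lower level of corruption. The corollary below, proved in Appendix D, treats this requirement in the Stein regime. The case $\varepsilon'=\varepsilon$ is Huber's original setting, in which abstention is never excused.

**Corollary 1.** *Let $0<\varepsilon'\le\varepsilon$. Suppose that $E_{1\perp|0}$ and $E_{0\perp|1}$ are evaluated under the worst memoryless ingress attack of level $\varepsilon'$. Then Claim 1's conclusion and its converse hold with $F(\rho\|\sigma)$ replaced by the value of the convex program*
$$\min_\tau F^{\mathsf{Ber}}\big((1-\varepsilon')\rho+\varepsilon'\tau\,\big\|\,\sigma\big).$$

## IV. Fixed Weight Uniform Ingress Contamination

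Now $S$ is uniform among the subsets of size $k=\lceil n\varepsilon\rceil$.

**Theorem 3.** *Let $\sigma>0$, and let $c$ solve $h(c)=\varepsilon$. The exponent under fixed weight uniform ingress is*
$$F^{\mathsf{Unif}}(\rho\|\sigma)=D_{0,c}-\varepsilon\log c-\varepsilon-(1-\varepsilon)\log(1-\varepsilon).$$

*Achievability.* We use the detector of Section III with this value of $c$. Since
$$\sum_{|S|=k}\varepsilon^k\prod_{i\notin S}x_i\le\prod_i(x_i+\varepsilon)\le\prod_ie^{x_i+\varepsilon-1},$$
inequality (6) gives
$$\operatorname{tr}\Xi\Gamma\le\binom nk^{-1}\Big(\frac c\varepsilon\Big)^ke^{n\varepsilon}=e^{n[\varepsilon\log c+\varepsilon+(1-\varepsilon)\log(1-\varepsilon)+o(1)]}.$$
Now apply (5) with $b$ and $\delta$ small.

*Converse.* Choose $c'>c$ with $r=h(c')\in(0,\varepsilon)$, and apply Claim 2 with thresholds $(0,c')$. For large $n$ we have $k_n\le k$. The adversary picks $k_n$ of its $k$ copies uniformly at random and replaces each by $\tau_n$. Its output is $\binom n{k_n}^{-1}W_{k_n}(\tau_n,0)$. By (3), the error exponent is at most
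$$D_{0,c'}-r\log c'-r-(1-r)\log(1-r).$$
Letting $c'\downarrow c$ proves (C). ∎

## V. Strong Contamination

Here the adversary measures $R$ and then chooses any $S$ with $|S|\le n\varepsilon$. Let $b\le1\le c$ solve $\bar h(b)=h(c)=\min\{\varepsilon,h(1)\}$, and put
$$F^{\mathsf{SC}}(\rho\|\sigma)=D_{b,c}-\varepsilon\log\frac cb=\int_0^1(\bar h(\gamma)-\varepsilon)_+\frac{d\gamma}\gamma+\int_1^\infty(h(\gamma)-\varepsilon)_+\frac{d\gamma}\gamma .$$

**Theorem 4.** *Let $\sigma>0$. Under strong contamination, (A) holds with $F=F^{\mathsf{SC}}$ for every $\varepsilon$. If*
$$\rho>b\,(\sigma-\lambda_{\min}(\sigma)),\tag{7}$$
*then (C) also holds, so $F^{\mathsf{SC}}$ is the exponent. Condition (7) holds whenever $\varepsilon\le\lambda_{\min}(\rho)\lambda_{\min}(\sigma)$.*

*Achievability.* Let $\Theta_S$ and $\Xi_S$ be the unnormalized states of the copies before and after the replacement, on the event that $S$ is chosen. They have the same marginal on $S^c$, and $\sum_S\Theta_S=\sigma^{\otimes n}$. Using $b\le G_i\le c$ on $S$,
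$$\operatorname{tr}\Xi_S\Gamma\le(c/b)^{|S|}\operatorname{tr}\Theta_S\Gamma .$$
Summing over $S$ gives
$$\operatorname{tr}\Xi\Gamma\le(c/b)^{n\varepsilon}\prod_ix_ie^{1-x_i}\le(c/b)^{n\varepsilon}.$$
Now apply (5).

*Converse.* Take $0<r<\min\{\varepsilon,h(1)\}$, and let $b'<b$ and $c'>c$ solve $\bar h(b')=h(c')=r$. Condition (7) also holds for $b'$, so Claim 2 applies with thresholds $(b',c')$.

Since $0\le C_n\le\sigma$, some binary measurement on the purifying system of a copy leaves that copy in the unnormalized state $C_n$ or $\sigma-C_n$. The adversary performs this measurement for every copy. If the first outcome occurs exactly $k_n$ times, it replaces those copies by $\tau_n$; otherwise it does nothing. This is within budget for large $n$, and the output dominates $(\operatorname{tr}C_n)^{k_n}W_{k_n}(\tau_n,C_n)$. As $\operatorname{tr}C_n\to r/b'$, (3) bounds the error exponent by
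$$D_{b',c'}+r\log\frac r{c'}-r\log\frac r{b'}=D_{b',c'}-r\log\frac{c'}{b'} .$$
Letting $r\uparrow\min\{\varepsilon,h(1)\}$ proves (C).

Finally, $\bar h(b)>0$ implies $b>\lambda_{\min}(\rho)$. So if $\varepsilon\le\lambda_{\min}(\rho)\lambda_{\min}(\sigma)$, then $b\sigma-\rho\le\bar h(b)\le\varepsilon<b\lambda_{\min}(\sigma)$. This is (7). ∎

We leave open the exponent when (7) fails.

## Additional notation for the appendices

For a complex $d\times d$ matrix $N$, let $p_\alpha(N)$ run over the coefficients of $\det(N-\gamma\sigma-x)$ as a polynomial in $(\gamma,x)$. Each $p_\alpha$ is homogeneous of some degree $j\le d$, and $p_\alpha(N^*)=\overline{p_\alpha(N)}$. Thus $p_\alpha(N)=\operatorname{tr}H_\alpha N^{\otimes j}$ for a Hermitian, permutation-invariant $H_\alpha$.

Let $\hat p_\alpha$ be the average of $H_\alpha$ over all placements on $j$ distinct copies among the $n$. Put
$$q(N)=\sum_\alpha\big(p_\alpha(N)-p_\alpha(\rho)\big)^2,\qquad K_n=\sum_\alpha\big(\hat p_\alpha-p_\alpha(\rho)\big)^2\ge0 .$$
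In $\hat p_\alpha^2$, all but an $O(1/n)$ fraction of the pairs of placements are disjoint. Hence $\operatorname{tr}\xi^{\otimes n}K_n=q(\xi)+O(1/n)$, uniformly over states $\xi$.

Let $\Pi_n$ be the spectral projection of $K_n$ on $[0,\eta_n]$, where $\eta_n\to0$. Given any states $\rho^{(n)}\to\rho$, Markov's inequality lets us choose $\eta_n\to0$ so that
$$\operatorname{tr}(\rho^{(n)})^{\otimes n}\Pi_n\to1.\tag{8}$$

Besides Frenkel's formula, we use two published results.

- **Finite de Finetti theorem [23].** The $j$-copy marginal of a permutation-invariant state on $(\mathbb C^d)^{\otimes n}$ is within $4d^2j/n$, in trace norm, of a mixture of states $\xi^{\otimes j}$.
- **Strong converse [5].** If $0\le L_n\le1$ and $\liminf\operatorname{tr}\rho^{\otimes n}L_n>0$, then $\operatorname{tr}\sigma^{\otimes n}L_n\ge e^{-n(D(\rho\|\sigma)+o(1))}$.

## Appendix A. Three Lemmas

**Lemma 1 (commutation).** *Let $Z$ be a bounded random Hermitian matrix whose law is invariant under unitary conjugation, and let $\theta>0$. Then both*
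$$\mathbb E\,(\sigma+Z)^{\otimes n}\qquad\text{and}\qquad\mathbb E\,Z^{\otimes n}e^{-\theta\operatorname{tr}\sigma Z}$$
*commute with every $\hat p_\alpha$, and hence with $K_n$ and $\Pi_n$.*

*Proof.* Write either operator as $\mathbb E\,wY^{\otimes n}$, with a real weight $w$. If $p_\alpha$ has degree $j$ and $X$ is Hermitian, then
$$\operatorname{tr}\big([\hat p_\alpha,Y^{\otimes n}]X^{\otimes n}\big)=\big(p_\alpha(YX)-p_\alpha(XY)\big)(\operatorname{tr}YX)^{n-j}=2i\,\big(\operatorname{Im}p_\alpha(YX)\big)(\operatorname{tr}YX)^{n-j}.$$
The operators $X^{\otimes n}$ span the permutation-invariant operators, so we must show that the right side has zero $w$-weighted mean. By scaling $X$ and comparing Taylor coefficients, it suffices to show that
$$\mathbb E\big[w\,e^{\operatorname{tr}YX}\det(YX-\gamma\sigma-x)\big]\in\mathbb R\tag{9}$$
for all Hermitian $X$ and real $\gamma,x$. We condition on the spectrum of $Z$. By continuity in $\gamma$, we may assume that the inverses below exist.

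Let $A,B$ be Hermitian, let $V$ be real diagonal, and let $U$ be a uniformly random diagonal unitary. Expand $\det(A+UBU^*V)$ in products of complementary minors. Averaging over $U$ removes every non-principal minor of $B$. Writing $A_I$ for a principal submatrix, we get
$$\mathbb E_U\det(A+UBU^*V)=\sum_{I\subseteq[d]}\det A_{I^c}\,\det B_I\,\det V_I\in\mathbb R.\tag{10}$$

For the first operator, choose a basis in which $X$ is diagonal. The weight $e^{\operatorname{tr}(\sigma+Z)X}$ is invariant under $Z\mapsto UZU^*$, and
$$YX-\gamma\sigma-x=\big[\sigma-x(X-\gamma)^{-1}+Z\,X(X-\gamma)^{-1}\big](X-\gamma).$$
Thus (10), with $B=Z$, gives (9).

For the second operator, choose a basis in which $X'=X-\theta\sigma$ is diagonal. The weight is $e^{\operatorname{tr}ZX'}$, which is again invariant, and
$$ZX-\gamma\sigma-x=(\theta Z-\gamma)\big[\sigma+X'/\theta+(\theta Z-\gamma)^{-1}(\gamma X'/\theta-x)\big].$$
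The factor $\det(\theta Z-\gamma)$ is real and invariant. Thus (10), with $B=(\theta Z-\gamma)^{-1}$, gives (9). ∎

The second lemma describes which matrices dominate a mixture of tensor powers. Let $Q=(Q_j)$ be a finite tuple of elements of $\mathcal Q$. Let $Y=Y_0+\sum_js_jQ_j$, with real $s_j$, be positive definite for all $Q$. For Hermitian matrices $A_j$, put
$$R_n=\int Y^{\otimes n}e^{-n\sum_j\operatorname{tr}A_jQ_j}\,dQ .$$
Take any unit vectors $v_n\in\operatorname{ran}\Pi_n$, and set $\psi_n(Y)=\langle v_n|Y^{\otimes n}|v_n\rangle$. Let $\mathbb E_n$ refer to the law of $Q$ with density proportional to $\psi_n(Y)e^{-n\sum_j\operatorname{tr}A_jQ_j}$.

**Lemma 2 (limit law).** *Suppose that $R_n$ commutes with $K_n$. Then one can define, jointly with $Q$, a uniformly bounded random matrix $X\ge0$ with the following properties.*

*(a) Uniformly in $Q$ and in bounded Hermitian $\Delta$,*
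$$\frac{\psi_n(Y+\Delta/n)}{\psi_n(Y)}=\mathbb E_n[e^{\operatorname{tr}\Delta X}\mid Q]+o(1),\qquad\frac1n\partial_\Delta\log\psi_n(Y)=\mathbb E_n[\operatorname{tr}\Delta X\mid Q]+o(1).$$

*(b) Under any subsequential weak limit of the laws of $(Q,X)$, each $Q_j$ almost surely maximizes $\operatorname{tr}Q'(s_jX-A_j)$ over $Q'\in\mathcal Q$.*

*(c) Under any such limit, $\mathbb E\,q(YX)=0$.*

*Proof.* Normalize the vector $(Y^{1/2})^{\otimes n}v_n$, and average the resulting pure state over permutations. Call the result $\omega_Q$. The de Finetti theorem gives a law $\mu_Q$ on states such that, for all $l\le\sqrt n$, the marginal $\omega_Q^{(l)}$ is within $O(n^{-1/2})$ of $\int\xi^{\otimes l}d\mu_Q$. Since $\omega_Q$ is continuous in $Q$, we may take $\mu_Q$ piecewise constant in $Q$, hence measurable. Draw $\xi\sim\mu_Q$, and set $X=Y^{-1/2}\xi Y^{-1/2}$.

(a) Put $\Delta'=Y^{-1/2}\Delta Y^{-1/2}$. The ratio equals
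$$\sum_l\binom nl n^{-l}\operatorname{tr}\omega_Q^{(l)}\Delta'^{\otimes l}.$$
Its $l$-th term is bounded by $\|\Delta'\|^l/l!$. For fixed $l$, that term differs from $\int(\operatorname{tr}\xi\Delta')^l\,d\mu_Q/l!$ by $o(1)$. As $\operatorname{tr}\xi\Delta'=\operatorname{tr}\Delta X$, the first estimate follows. The left side of the second estimate is exactly $\operatorname{tr}\omega_Q^{(1)}\Delta'$.

(b) Fix $t>0$ and $Q'\in\mathcal Q$. For $n>t$, the map $Q_j\mapsto Q_j+t(Q'-Q_j)/n$ sends $\mathcal Q$ injectively into itself, with Jacobian $(1-t/n)^{d^2}$. So the ratio of the density at the image point to the density at $Q$ has mean at most $(1-t/n)^{-d^2}$. By (a), the limit law satisfies
$$\mathbb E\exp\big(t\operatorname{tr}(Q'-Q_j)(s_jX-A_j)\big)\le1 .$$
Letting $t\to\infty$ shows that the trace is almost surely nonpositive. Apply this to a countable dense set of $Q'$.

(c) We have
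$$\frac{\langle v_n|K_nY^{\otimes n}|v_n\rangle}{\psi_n(Y)}=\operatorname{tr}\big[\omega_Q\,(Y^{-1/2})^{\otimes n}K_n(Y^{1/2})^{\otimes n}\big].$$
The conjugation replaces each $H_\alpha$ by a uniformly bounded operator on the same copies. This operator represents the polynomial $\xi\mapsto p_\alpha(Y^{1/2}\xi Y^{-1/2})=p_\alpha(YX)$. Discarding overlapping placements and applying the de Finetti approximation, we find that the right side is $\mathbb E_n[q(YX)\mid Q]+o(1)$, uniformly in $Q$. Averaging over $Q$ gives
$$\mathbb E_n\,q(YX)=\frac{\langle v_n|K_nR_n|v_n\rangle}{\langle v_n|R_n|v_n\rangle}+o(1).$$
Because $R_n$ and $K_n$ commute, the fraction is the mean of $K_n$ in the normalized vector $R_n^{1/2}v_n\in\operatorname{ran}\Pi_n$. It therefore lies in $[0,\eta_n]$. ∎

The third lemma recovers $h$ and $\bar h$ from a matrix that need not be Hermitian.

**Lemma 3 (eigenvalues).** *Let $G\ge0$ commute with a Hermitian $\Delta$, and put $N=(\sigma+\Delta)G$. Then every $p_\alpha(N)$ is real, so $q(N)=q(N^*)\ge0$. If $q(N)=0$, the following hold.*

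*(i) If $Gu=gu$ and $\Delta u=tu$ with $u\neq0$, then $gt$ is an eigenvalue of $\rho-g\sigma$.*

*(ii) If $G\le c$, with $\Delta\ge0$ on $\ker(G-c)$ and $\Delta\le0$ on its orthogonal complement, then $c\operatorname{tr}\Delta_+=h(c)$.*

*(iii) If $G\ge b>0$, with $\Delta\le0$ on $\ker(G-b)$ and $\Delta\ge0$ on its orthogonal complement, then $b\operatorname{tr}\Delta_-=\bar h(b)$.*

*Proof.* For real $x$, and real $\gamma$ outside the spectrum of $G$,
$$N-\gamma\sigma-x=\big[\sigma+(\Delta G-x)(G-\gamma)^{-1}\big](G-\gamma).$$
Both factors are Hermitian, so the determinant is real. Hence all $p_\alpha(N)$ are real. If $q(N)=0$, they equal $p_\alpha(\rho)$, so $N-\gamma\sigma$ and $\rho-\gamma\sigma$ have the same characteristic polynomial for every $\gamma$.

Part (i) follows from $(N-g\sigma)u=gtu$.

For (ii), the matrix $N-c\sigma=\sigma(G-c)+\Delta G$ preserves $\ker(G-c)$ and acts there as $c\Delta_+$. It is thus block triangular. With primes denoting compression to the orthogonal complement, the other diagonal block is
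$$-\big[\sigma'-\Delta'G'(c-G')^{-1}\big](c-G').$$
This is minus a product of two positive semidefinite matrices, so its eigenvalues are nonpositive. The positive eigenvalues of $\rho-c\sigma$ are therefore exactly those of $c\Delta_+$.

For (iii), the corresponding blocks of $N-b\sigma$ are $-b\Delta_-$ and $[\sigma'+\Delta'G'(G'-b)^{-1}](G'-b)$. The second has nonnegative eigenvalues. ∎

## Appendix B. Proof of Claim 3

Fix $b>0$ and unit vectors $v_n\in\operatorname{ran}\Pi_n$. Put $f_n(c)=\frac1n\log\langle v_n|M_n|v_n\rangle$, so that $f_n(b)=\log b+1-b$.

Let $c>b$. By Lemma 1, Lemma 2 applies with $Y=G$, $s=c-b$ and $A=(c-b)\sigma$. Consider a limit law, and put $\Delta=X-\sigma$.

By Lemma 2(b), $Q$ maximizes $\operatorname{tr}Q\Delta$. So $Q$ is $1$ on the positive eigenspaces of $\Delta$ and $0$ on the negative ones. Consequently $G$ commutes with $\Delta$, and the sign conditions of Lemma 3(ii) hold.

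Also $YX=((\sigma+\Delta)G)^*$, so $q(YX)\ge0$. By Lemma 2(c), $q(YX)=0$ almost surely. Lemma 3(ii) now gives
$$\operatorname{tr}Q\Delta=\operatorname{tr}\Delta_+=h(c)/c\quad\text{almost surely}.$$
This value is the same for every limit law. Differentiating (4) and using Lemma 2(a), we obtain
$$f_n'(c)=\mathbb E_n\operatorname{tr}Q(X-\sigma)+o(1)\longrightarrow h(c)/c .$$
Since $|f_n'|\le1+1/b$, dominated convergence and (1) yield $f_n(c)\to D_{b,c}$.

The vectors $v_n$ were arbitrary, and $M_n$ commutes with $\Pi_n$. Hence all eigenvalues of $\frac1n\log M_n$ on $\operatorname{ran}\Pi_n$ converge uniformly to $D_{b,c}$. All its other eigenvalues lie between $\log b+1-c$ and $\log c+1-b$. By (8),
$$\frac1n\operatorname{tr}(\rho^{(n)})^{\otimes n}\log M_n\to D_{b,c}(\rho\|\sigma)\quad\text{whenever }\rho^{(n)}\to\rho .$$
The limit is continuous in $\rho$ and the state space is compact, so the convergence is uniform. ∎

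## Appendix C. Proof of Claim 2

Set $\ell=1/c$. If $b>0$, choose $0<a<\lambda_{\min}(\sigma)$ with $\rho>b(\sigma-a)$. Put $Z=\ell Q_1$ and $C=aQ_2$. For $c'\ge c$ and $0<b'\le b$, define
$$T_n(b',c')=\iint(\sigma+Z-C)^{\otimes n}\,e^{-n(c'\operatorname{tr}Z-b'\operatorname{tr}C)}\,dQ_1\,dQ_2 .$$
If $b=0$, omit $Q_2$ and set $C=0$ and $b'=0$ throughout. By Lemma 1, Lemma 2 applies to $T_n$. Fix unit vectors $v_n\in\operatorname{ran}\Pi_n$.

*Step 1: the limit law.* By Lemma 2(b), $Z$ equals $\ell$ where $X>c'$ and $0$ where $X<c'$. Likewise, $C$ equals $a$ where $X<b'$ and $0$ where $X>b'$. Thus $\Delta=Z-C$ commutes with $X$, and $\Delta_+=Z$, $\Delta_-=C$. Lemma 3 with $G=X$, together with Lemma 2(c), gives $q(YX)=0$ almost surely.

Suppose that $X$ had an eigenvalue $g>c'$. By Lemma 3(i), $g\ell>1$ would be an eigenvalue of $\rho-g\sigma\le1$, which is impossible. Suppose that $X$ had an eigenvalue $g\in[0,b')$. By Lemma 3(i), $\rho-g(\sigma-a)$ would be singular, contrary to the choice of $a$.

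So $b'\le X\le c'$, and Lemma 3(ii) and (iii) give, almost surely,
$$\operatorname{tr}ZX=c'\operatorname{tr}Z=h(c'),\qquad b'\operatorname{tr}C=\bar h(b').\tag{11}$$

*Step 2: the size of $T_n$.* Let
$$g_n(b',c')=\frac1n\log\frac{\langle v_n|T_n(b',c')|v_n\rangle}{\langle v_n|\sigma^{\otimes n}|v_n\rangle}.$$
Restrict the integral to $Q_1,Q_2\le1/n$, a set of measure at least $n^{-2d^2}$. There $\sigma+Z-C\ge(1-1/n)\sigma$, and the weight is at least $e^{-c'\ell d}$. Hence $\liminf g_n(b',c')\ge0$.

The derivatives $\partial_{b'}g_n=\mathbb E_n\operatorname{tr}C$ and $\partial_{c'}g_n=-\mathbb E_n\operatorname{tr}Z$ are bounded, and (11) gives their limits. Therefore
$$g_n(b,c)-g_n(b',c')\to\int_{b'}^b\bar h(\gamma)\frac{d\gamma}\gamma+\int_c^{c'}h(\gamma)\frac{d\gamma}\gamma .$$
Letting $b'\to0$ and $c'\to\infty$ and using (2), we get
$$\liminf g_n(b,c)\ge D(\rho\|\sigma)-D_{b,c}.\tag{12}$$

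*Step 3: the number of replaced copies.* Now take $(b',c')=(b,c)$. Expanding $Y^{\otimes n}=\sum_kW_k(Z,C)$ defines a random $k$, with conditional probabilities $\langle v_n|W_k|v_n\rangle/\psi_n(Y)$. By Lemma 2(a) and (11), for every real $t$,
$$\mathbb E_n(1+t/n)^k=\mathbb E_n\frac{\psi_n(Y+tZ/n)}{\psi_n(Y)}\to e^{tr}.$$
So $k/n\to r$ in probability. By (11), also $b\operatorname{tr}C\to\bar h(b)$ in probability.

Fix $0<\delta<r$. Let $T_n^\delta$ be the part of $T_n(b,c)$ with $|k/n-r|\le\delta$ and $|b\operatorname{tr}C-\bar h(b)|\le\delta$. We have shown that
$$\langle v_n|T_n^\delta|v_n\rangle=(1-o(1))\langle v_n|T_n(b,c)|v_n\rangle.\tag{13}$$

The operator $T_n^\delta$ still commutes with $\Pi_n$. Indeed, the weight and the restriction on $\operatorname{tr}C$ are invariant under simultaneous conjugation of $(Z,C)$. We may therefore apply Lemma 1 to $zZ-C$ for each real $z$ and compare coefficients of $z^k$.

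Since (12) and (13) hold for every sequence $v_n$, for large $n$ we obtain
$$T_n^\delta\ \ge\ \Pi_nT_n^\delta\Pi_n\ \ge\ e^{n(D(\rho\|\sigma)-D_{b,c}-\delta)}\,\Pi_n\sigma^{\otimes n}\Pi_n.\tag{14}$$

*Step 4: extracting an attack.* By (8) with $\rho^{(n)}=\rho$, the tests $\Pi_nL_n\Pi_n$ accept $\rho^{\otimes n}$ with probability bounded away from zero. The strong converse and (14) give
$$\operatorname{tr}L_nT_n^\delta\ge e^{-n(D_{b,c}+2\delta)}$$
for large $n$. Hence some triple $(k,Z,C)$ occurring in $T_n^\delta$ satisfies
$$e^{-nc\operatorname{tr}Z+nb\operatorname{tr}C}\operatorname{tr}L_nW_k(Z,C)\ge\frac{e^{-n(D_{b,c}+2\delta)}}{n+1}.$$
Here $k\ge1$, so $Z\ne0$. With $\tau=Z/\operatorname{tr}Z$, we have $W_k(Z,C)=(\operatorname{tr}Z)^kW_k(\tau,C)$ and
$$(\operatorname{tr}Z)^ke^{-nc\operatorname{tr}Z}\le\Big(\frac k{enc}\Big)^k .$$
Letting $\delta\to0$ sufficiently slowly with $n$ gives (3). ∎

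## Appendix D. Remaining Proofs

*Proof of Claim 1.* Let $P_i$ be the projection from (A) that accepts $\rho_i^{\otimes n}$. Put
$$L_0=P_0-(P_0P_1P_0)^{1/2},\qquad L_1=P_1-(P_1P_0P_1)^{1/2}.$$
Then $0\le L_i\le P_i$, so the adversarial errors do not increase.

By Jordan's lemma, the space splits into common invariant blocks of dimension one or two. On a one-dimensional block, $L_0+L_1\in\{0,1\}$. On an irreducible two-dimensional block, $P_i=|u_i\rangle\langle u_i|$ and $L_i=(1-s)P_i$, where $s=|\langle u_0|u_1\rangle|$. There $\|L_0+L_1\|=(1-s)(1+s)\le1$. Thus $L_\perp=1-L_0-L_1\ge0$.

By Jensen's inequality and the triangle inequality for the Hilbert–Schmidt norm,
$$\operatorname{tr}\rho_1^{\otimes n}(P_1P_0P_1)^{1/2}\le\big(\operatorname{tr}\rho_1^{\otimes n}P_0\big)^{1/2}+\big(\operatorname{tr}\rho_1^{\otimes n}(1-P_1)\big)^{1/2}.$$
Both terms decay exponentially, the first because $\rho_1^{\otimes n}\in\mathcal A_n(\rho_1)$. Hence $E_{0\perp|1}$ decays exponentially. The same argument applies to $E_{1\perp|0}$. ∎

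*Proof of Theorem 2.* Apply (1) and Frenkel's formula to $(\rho,\sigma_\tau)$, and rescale $\gamma$ by $1+\kappa$. Comparing with (1) for $(\rho,\sigma)$ gives
$$D(\rho\|\sigma_\tau)-F^{\mathsf{Ber}}=\int_0^\infty\Big[\operatorname{tr}(\rho-\gamma\sigma-\gamma\kappa\tau)_+-\big(h(\gamma)-\kappa\gamma\big)_+\Big]\frac{d\gamma}\gamma .$$
Let $J_\gamma$ project onto the positive eigenspaces of $\rho-\gamma\sigma$. The first term in the bracket is nonnegative and is at least $h(\gamma)-\kappa\gamma\operatorname{tr}J_\gamma\tau$. So the integrand is nonnegative, and it is continuous.

Suppose that the integral vanishes for a minimizing $\tau$. Then the integrand vanishes identically. For $\gamma<c$, this forces $\operatorname{supp}\tau\subseteq\operatorname{ran}J_\gamma$. At $\gamma=c$, it forces $\rho-c\sigma\le c\kappa\tau$, whence $\operatorname{rank}\tau\ge\operatorname{rank}J_c$.

Since $\rho-c\sigma$ is invertible, $\operatorname{rank}J_\gamma=\operatorname{rank}J_c$ for $\gamma$ near $c$. Therefore $\operatorname{ran}J_\gamma=\operatorname{supp}\tau$ for all $\gamma$ in an interval just below $c$. This subspace is invariant under $\rho-\gamma\sigma$ for two values of $\gamma$, hence under both $\rho$ and $\sigma$. It must be $\mathbb C^d$.

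But then $h(\gamma)=1-\gamma$ on $[0,c]$. This gives $c=1-\varepsilon$ and $F^{\mathsf{Ber}}=0$, a contradiction. ∎

*Proof of Corollary 1.* Let $\mathcal B$ be the set of states $(1-\varepsilon')\rho+\varepsilon'\tau$. The detector must accept $\xi^{\otimes n}$ for every $\xi\in\mathcal B$, so the converse follows from Theorem 1. (If $\sigma\in\mathcal B$, the formula gives $0$ and the converse is immediate.)

For achievability, note that
$$D_{0,c}(\xi\|\sigma)-\kappa c=\log c+1-(1+\kappa)c+\int_0^c\operatorname{tr}(\gamma\sigma-\xi)_+\frac{d\gamma}\gamma .$$
This is convex in $\xi$. It is concave in $c$, because its derivative $\operatorname{tr}(\xi/c-\sigma)_+-\kappa$ is nonincreasing. Its maximum over $c$ is $F^{\mathsf{Ber}}(\xi\|\sigma)+\log(1-\varepsilon)$. By Sion's minimax theorem, for any $\lambda$ below the claimed exponent there is a single $c$ with
$$D_{0,c}(\xi\|\sigma)-\kappa c-\log(1-\varepsilon)>\lambda\quad\text{for all }\xi\in\mathcal B .$$

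Use the test of Section III with $\min_{\xi\in\mathcal B}D_{b,c}(\xi\|\sigma)$ in place of $D_{b,c}$. By the uniformity in Claim 3, it accepts every $\xi^{\otimes n}$ with uniformly exponentially small error. Since $\varepsilon'\le\varepsilon$, we have $\xi^{\otimes n}\in\mathcal A_n(\rho)$, so the proof of Claim 1 also applies uniformly in $\xi$. Average the resulting detector over permutations; this preserves all the bounds.

It remains to pass from i.i.d. attacks of level $\varepsilon'$ to general ones, which we do as in [24]. As the detector is permutation invariant, we may assume that $\Xi_S$ is invariant under permutations of $S$. Its canonical purification $\Phi$ then lies in $\mathrm{Sym}^{|S|}(\mathbb C^d\otimes\mathbb C^d)$ tensored with the remaining systems.

This symmetric subspace has dimension $\nu\le(n+1)^{d^2}$, and its projection is $\nu\int|\phi\rangle\langle\phi|^{S}d\phi$ for uniformly random unit vectors $\phi$. The general inequality $\Phi_{AB}\le(\dim A)\,1_A\otimes\Phi_B$, followed by tracing out the purifying systems, gives
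$$\Xi_S\le(n+1)^{2d^2}\,\rho^{S^c}\otimes\int\tau^S\,d\tau .$$
Here $d\tau$ is the law of the marginal of $\phi$, which does not depend on $S$. Averaging over $S$,
$$\Xi\le(n+1)^{2d^2}\int\big((1-\varepsilon')\rho+\varepsilon'\tau\big)^{\otimes n}d\tau .$$
Hence the error under a general attack of level $\varepsilon'$ also decays exponentially. ∎
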